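\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\bm{1}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cpr}{cpr}

\title{Non-Steepness and the Formation of Outliers in Samples from the Truncated Multivariate Normal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
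The truncated multivariate normal distributions extend to a full exponential family that is not steep, and there is an open set of values of the sample mean and covariance matrix at which the score equations have no solution. This article asks what a large sample with such moments looks like. By sufficiency, the answer involves no parameters. The second moments that the maximum likelihood fit leaves unexplained form a completely positive matrix $Z$. We prove that, given any value of the sufficient statistic outside a null set, a sample of size $n$ splits into a bulk that follows the fitted distribution and boundedly many outliers of order $\sqrt n$. After rescaling, the outliers form a nonnegative factorization of $Z$ of least linear cost. For every value in the interior of the convex support, the least cost is also the coefficient of a term of order $\sqrt n$ in the logarithm of the density of the sufficient statistic. In one dimension a single outlier is known to form. In dimension $d$ the number of outliers is at most $d(d+1)/2$, it is $d^2/2+O(d^{3/2})$ on an open set of values, and it can exceed the smallest number that could account for $Z$.
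\end{abstract}

\section{Introduction}

The multivariate normal distributions truncated to the nonnegative orthant are a standard model for nonnegative data in econometrics and elsewhere \cite{Amemiya,Cohen}. In the univariate case, del Castillo \cite{delCastillo} proved that their extension to a full exponential family is not steep, and that the score equations have no solution when the sample coefficient of variation exceeds one. Levine, Richards, and Su \cite{Levine} proved non-steepness in every dimension $d$. They also showed that the score equations equate the first two moments of the model to the sufficient statistics
$$
T_1=\frac1n\sum_{j=1}^n x_j,\qquad T_2=\frac1n\sum_{j=1}^n x_jx_j',
$$
and they remarked on the lack of an explicit description of the joint distribution of these statistics \cite[Remark 4.2]{Levine}.

When the score equations have no solution, part of $T_2$ is not accounted for by the fitted distribution. We ask where in the sample that part resides. Since the conditional distribution of the sample given $(T_1,T_2)$ is the same for all members of the family, the question has an answer that depends on the observed moments alone. This conditional distribution is also the reference distribution for exact tests of fit.

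For $d=1$, the conditional distribution is uniform on the intersection of a simplex and a sphere. Chatterjee \cite{Chatterjee} proved that if $T_1=1$ and $T_2=b>2$ then a single observation is close to $\sqrt{(b-2)n}$, while typical observations are asymptotically exponential. His theorem is the closest antecedent of the present article. In statistical physics the same condensation was studied by Szavits-Nossan, Evans, and Majumdar \cite{Szavits}, and the associated correction to the entropy by Gradenigo, \textit{et al.} \cite{Gradenigo}. Nam \cite{Nam} treated scalar observations under several constraints with different orders of growth, of which only the fastest can be in excess, and Grosskinsky \cite{Grosskinsky} treated particle systems with two conserved species. For sums of independent variables with stretched-exponential tails, the principle that a large deviation is caused by one large summand goes back to Nagaev \cite{Nagaev}. Gantert, Prochno, and Tuchel \cite{Gantert} extended it to exceedance probabilities in $\R^k$, where up to $k$ large summands are involved.

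For $d\ge2$, our problem has $d(d+1)/2$ exact constraints with the same order of growth. The excess is therefore a matrix, whereas one observation contributes only a nonnegative matrix of rank one. Moreover, the fitted density may decay like a Gaussian density in some directions, exponentially in others, and not at all along certain rays. To our knowledge, the way in which the excess is divided among the observations has not been studied.

In Section \ref{sec_defect} we describe the excess, which is a completely positive matrix $Z$. Our first main result, in Section \ref{sec_density}, gives the logarithm of the joint density of $(T_1,T_2)$ up to $o(\sqrt n)$ throughout the interior of the convex support. The term of order $\sqrt n$ is the least cost of a factorization $Z=\sum z_iz_i'$ by nonnegative vectors. Our second main result, in Section \ref{sec_conditional}, is that the outliers of the conditioned sample form such a least-cost factorization. In Section \ref{sec_number} we count the outliers and show that there can be asymptotically $d^2/2$ of them. Section \ref{sec_untruncated} covers the case in which some components are untruncated, Section \ref{sec_conclusions} contains concluding remarks, and all proofs are in Section \ref{sec_proofs}.

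\section{The defect of the maximum likelihood fit}\label{sec_defect}

We write $x\ge0$ if $x$ lies in the closed orthant $\R^d_+$, and $\one$ denotes a vector of ones. Let $\cV$ be the Euclidean space of pairs $t=(m,M)$, where $m\in\R^d$ and $M$ is a symmetric $d\times d$ matrix, with $\|t\|^2=\|m\|^2+\tr M^2$. Put
$$
T(x)=(x,xx'),\qquad N=\tfrac12d(d+1),\qquad k=\dim\cV=d+N.
$$
The extended truncated normal family consists of the densities
$$
p(x;\theta,\Theta)=\exp\big(\theta'x-x'\Theta x-K(\theta,\Theta)\big),\qquad x\ge0,
$$
where $K(\theta,\Theta)=\log\int_{x\ge0}\exp(\theta'x-x'\Theta x)\,dx$ and $(\theta,\Theta)$ ranges over $\cD=\{K<\infty\}\subset\cV$.

We stress that $\cD$ is the whole domain of convergence. It is described in \cite[Theorem 2.1]{Levine} in terms of positive semidefinite matrices only, but it is larger when $d\ge2$. For instance, it contains the parameter of the density proportional to $\exp(-x_1-x_2-x_1x_2)$, studied by Arnold and Strauss \cite{Arnold}. We shall not use the description in \cite{Levine}.

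Let $\cM$ be the interior of the convex support, i.e., of the closed convex hull of $T(\R^d_+)$. For $t=(m,M)\in\cM$ the matrix $S=M-mm'$ is positive definite. When $(T_1,T_2)=t$, the log-likelihood per observation is
$$
\ell(\theta,\Theta;t)=\theta'm-\tr(\Theta M)-K(\theta,\Theta).
$$
It attains its maximum on $\cD$ if and only if $t\in\cM$, and the maximizer $(\widehat\theta,\widehat\Theta)$ is then unique \cite[Theorem 9.13]{Barndorff}. We call the corresponding distribution $P_t$ the \textit{fit}, and we define the \textit{defect}
$$
Z=Z(t)=M-\int xx'\,dP_t(x).
$$

Recall that a symmetric matrix $B$ is \textit{copositive} if $x'Bx\ge0$ for all $x\ge0$, and that $Z$ is \textit{completely positive} if $Z=\sum_i z_iz_i'$ with all $z_i\ge0$. We call any such sequence $(z_i)$, finite or infinite, a \textit{factorization} of $Z$. The two classes of matrices form mutually dual closed convex cones with nonempty interiors \cite{Berman}. The least number of nonzero terms in a factorization is the \textit{cp-rank}, $\cpr Z$, and it is at most $N$ by Carath\'eodory's theorem.

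The following result is the form taken here by the optimality conditions for degenerate maximum entropy problems; cf.\ Junk \cite{Junk} and Hauck, Levermore, and Tits \cite{Hauck}.

\begin{proposition}\label{prop_defect}
{\rm(i)} If $(\theta,\Theta)\in\cD$ then $\Theta$ is copositive, and $\theta'z\le0$ whenever $z\ge0$ and $z'\Theta z=0$.

{\rm(ii)} If $t\in\cM$ then $P_t$ has mean $m$ and finite second moments, $Z$ is completely positive, and $\tr(\widehat\Theta Z)=0$.

{\rm(iii)} Conversely, suppose that $p(\cdot\,;\theta,\Theta)$ has mean $m$ and second-moment matrix $M-Z$, where $Z$ is completely positive and $\tr(\Theta Z)=0$. Then $t=(m,M)\in\cM$ and $(\widehat\theta,\widehat\Theta)=(\theta,\Theta)$.
\end{proposition}

In particular, the score equations $\int T(x)p(x;\theta,\Theta)\,dx=t$ have a solution in $\cD$ if and only if $Z=0$.

We say that $t\in\cM$ is \textit{exceptional} if the fitted density is constant along some ray from the origin, i.e., if $z'\widehat\Theta z=\widehat\theta'z=0$ for some nonzero $z\ge0$. Otherwise $t$ is \textit{ordinary}. Exceptional values do occur. For $d\ge5$, the density proportional to $\exp[-(1+x_1)(x_2+\cdots+x_d)]$ has finite second moments, since its first marginal is proportional to $(1+x_1)^{1-d}$, and it is constant along the first axis. Such values are rare, however.

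\begin{proposition}\label{prop_null}
The set of exceptional values is relatively closed in $\cM$ and has Lebesgue measure zero.
\end{proposition}

These two propositions are proved in subsection \ref{sub_defect}.

\section{The joint density of the sufficient statistics}\label{sec_density}

Arrange a sample of size $n>d$ as the rows of an $n\times d$ matrix $X$. If signs are ignored, the samples with $(T_1,T_2)=t$ are the matrices
\begin{equation}\label{eq_fibre}
X=\one m'+\sqrt n\,US^{1/2},\qquad U'U=I_d,\quad U'\one=0.
\end{equation}
Let $\sigma_{n,t}$ be the distribution of $X$ when $U$ is a uniformly distributed orthonormal $d$-frame in $\one^\perp$. By the polar decomposition \cite[Theorems 2.1.14 and 2.1.15]{Muirhead}, Lebesgue measure on $\R^{n\times d}$ equals $\int\sigma_{n,t}\,w_n(t)\,dt$, where $dt$ is Lebesgue measure on the distinct entries of $(m,M)$ and
$$
w_n(t)=\frac{n^{nd/2}\pi^{(n-1)d/2}}{\Gamma_d\big((n-1)/2\big)}\,(\det S)^{(n-d-2)/2}.
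$$
Here $\Gamma_d$ is the multivariate gamma function. Hence, in sampling from $p(\cdot\,;\theta,\Theta)$, the statistic $(T_1,T_2)$ has the density
\begin{equation}\label{eq_gn}
g_n(t;\theta,\Theta)=\exp\big(n\ell(\theta,\Theta;t)\big)\,w_n(t)\,\sigma_{n,t}(X\ge0),
\end{equation}
and it lies in $\cM$ almost surely. Given $(T_1,T_2)=t$, the sample has the distribution
$$
Q_{n,t}=\sigma_{n,t}(\,\cdot\mid X\ge0).
$$
We always use these versions, which are defined at individual values of $t$.

By Proposition \ref{prop_defect}, each term of a factorization of the defect satisfies $z_i'\widehat\Theta z_i=0$, and therefore $-\widehat\theta'z_i\ge0$. We call $\sum_i(-\widehat\theta'z_i)$ the \textit{cost} of the factorization, and we define
\begin{equation}\label{eq_kappa}
\kappa(t)=\inf\Big\{\sum_i(-\widehat\theta'z_i):\ z_i\ge0,\ \sum_i z_iz_i'=Z\Big\}.
\end{equation}

\begin{proposition}\label{prop_cost}
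The infimum \eqref{eq_kappa} is attained by a factorization with at most $N$ terms. If $t$ is ordinary then every factorization of cost $\kappa(t)$ has at most $N$ nonzero terms, and $\kappa(t)>0$ if and only if $Z\ne0$.
\end{proposition}

We now state the first main result. It holds for exceptional and ordinary values alike.

\begin{theorem}\label{thm_density}
For every $t\in\cM$ and $(\theta,\Theta)\in\cD$, as $n\to\infty$,
$$
\log g_n(t;\theta,\Theta)=-n\big[\ell(\widehat\theta,\widehat\Theta;t)-\ell(\theta,\Theta;t)\big]-\kappa(t)\sqrt n+o(\sqrt n).
$$
In particular, $Q_{n,t}$ is defined for all large $n$.
\end{theorem}

\begin{remark}
The usual saddlepoint approximation to $g_n$ is the exponential of the first term multiplied by a constant times $n^{k/2}$. At an ordinary value where the score equations have no solution, that approximation is too large by the factor $\exp(\kappa(t)\sqrt n+o(\sqrt n))$.
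\end{remark}

The proofs are given in subsections \ref{sub_cost} and \ref{sub_density}.

\section{The conditional distribution of the sample}\label{sec_conditional}

Let $\cO(t)$ be the set of factorizations $(z_1,\ldots,z_N)$ of $Z$ with cost $\kappa(t)$, zero terms being allowed. It is nonempty and compact. To compare two finite lists of vectors $z$ and $w$, we append infinitely many zero vectors to each and put
$$
\Delta(z,w)=\inf_\pi\,\sup_i\|z_i-w_{\pi(i)}\|,
$$
where $\pi$ ranges over the permutations of the positive integers. Thus $\Delta(n^{-1/2}X,z)$ is small if some observations are close, on the scale $\sqrt n$, to the vectors $\sqrt n\,z_i$, and all other observations are small on that scale.

\begin{theorem}\label{thm_outliers}
Let $t\in\cM$, and let the sample have the distribution $Q_{n,t}$.

{\rm(i)} The empirical distribution of the sample converges weakly to $P_t$, in probability. For each fixed $r$, the observations $x_1,\ldots,x_r$ are asymptotically independent with distribution $P_t$.

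{\rm(ii)} If $t$ is ordinary then, for each $\ep>0$, there exists $\delta>0$ such that for all large $n$,
$$
Q_{n,t}\Big(\Delta\big(n^{-1/2}X,\cO(t)\big)>\ep\Big)\le e^{-\delta\sqrt n}.
$$

{\rm(iii)} If $t$ is ordinary and the $N$ observations of largest norm are deleted, then the empirical distribution of the others converges to $P_t$, in probability, in the quadratic Wasserstein distance.
\end{theorem}

Consequently, at an ordinary value $t$, the score equations have a solution in $\cD$ if and only if $n^{-1/2}\max_j\|x_j\|\to0$ in $Q_{n,t}$-probability. When they have none, the whole defect is carried by at most $N$ observations, whose positions solve the problem \eqref{eq_kappa}. For $d=1$ and $t=(1,b)$ with $b>2$, we have $Z=b-2$ and $\cO(t)=\{\sqrt{b-2}\}$, in agreement with \cite{Chatterjee}.

The proof of Theorem \ref{thm_outliers} is given in subsection \ref{sub_outliers}.

\section{The number of outliers}\label{sec_number}

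Let $J_n(\ep)$ be the number of observations of norm greater than $\ep\sqrt n$. Let $r(t)$ be the least number of nonzero terms among the members of $\cO(t)$, so that $r(t)\ge\cpr Z$. Also let $p_d$ be the largest cp-rank of a completely positive $d\times d$ matrix. Bomze, Schachinger, and Ullrich \cite{Bomze} proved that $p_d=\frac12d^2+O(d^{3/2})$.

\begin{theorem}\label{thm_number}
{\rm(i)} If $t$ is ordinary then, for all sufficiently small $\ep>0$,
$$
Q_{n,t}\big(r(t)\le J_n(\ep)\le\tfrac12d(d+1)\big)\to1.
$$

{\rm(ii)} Let $m$ have positive entries, let $D=\diag(m)$, and suppose that
\begin{equation}\label{eq_over}
Y=D^{-1}SD^{-1}-I_d\quad\text{is completely positive.}
\end{equation}
Then $t=(m,S+mm')$ is an ordinary point of $\cM$, and $P_t$ has independent exponential components. The members of $\cO(t)$ are the lists $(Dy_i)$, where $(y_i)$ is a factorization of $Y$ whose entries have the smallest possible sum. That sum is $\kappa(t)$.

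{\rm(iii)} There is a nonempty open set of ordinary values on which $r(t)\ge p_d$. Thus the largest number of outliers that an ordinary value can force is $\frac12d^2+O(d^{3/2})$.
\end{theorem}

Condition \eqref{eq_over} is a multivariate form of the condition that the coefficient of variation be at least one. We next examine three instances of it, writing $e_1,\ldots,e_d$ for the standard basis.

\begin{proposition}\label{prop_examples}
Suppose that \eqref{eq_over} holds with $m=\one$.

{\rm(i)} Let $d=2$ and $Y=\begin{pmatrix}a^2&\rho ab\\ \rho ab&b^2\end{pmatrix}$, where $a>b>0$ and $0<\rho<1$. The only factorization of least cost is the Cholesky factorization $(a,\rho b)'$, $(0,b\sqrt{1-\rho^2})'$, and
$$
\kappa(t)=a+b\big(\rho+\sqrt{1-\rho^2}\big).
$$

{\rm(ii)} Let $d=2r$ and $Y=\begin{pmatrix}rI_r&\one\one'\\ \one\one'&rI_r\end{pmatrix}$. The only factorization of least cost consists of the $d^2/4$ vectors $e_i+e_j$, $i\le r<j$, and $\kappa(t)=d^2/2$.

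{\rm(iii)} Let $d=3$ and $Y=I_3+\lambda^2\one\one'$. Then $\cpr Y=3$, but $r(t)\ge4$ for all sufficiently large $\lambda$.
\end{proposition}

Uniqueness is meant up to order and zero terms. The use of bipartite graphs to force a large cp-rank, as in (ii), is due to Drew, Johnson, and Loewy \cite{Drew}. Part (iii) shows that the sample does not minimize the number of its outliers: three would account for the defect, yet at least four appear. The proofs are in subsection \ref{sub_number}.

\section{The case of untruncated components}\label{sec_untruncated}

Suppose now that only the first $r$ components are truncated, where $1\le r<d$. Partition $X=(X_1,X_2)$, $m$, $M$, and $S$ accordingly. The conditional distribution of the sample is then $\sigma_{n,t}(\,\cdot\mid X_1\ge0)$. The untruncated components create no further outliers, and they follow the existing ones by linear regression.

\begin{theorem}\label{thm_partial}
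Suppose that $S$ is positive definite and that $t_1=(m_1,M_{11})$ is an ordinary value for the $r$-dimensional family. Then $X_1$ has the conditional distribution $Q_{n,t_1}$. Moreover, the conclusion of Theorem \ref{thm_outliers}{\rm(ii)} holds for $X$, with $\cO(t)$ replaced by the set of lists
$$
\begin{pmatrix}z_i\\ S_{21}S_{11}^{-1}z_i\end{pmatrix}_{i\le r(r+1)/2},\qquad (z_i)\in\cO(t_1).
$$
\end{theorem}

This result is proved in subsection \ref{sub_partial}.

\section{Concluding remarks}\label{sec_conclusions}

We have shown that one minimization problem, \eqref{eq_kappa}, governs both the density of the sufficient statistic and the shape of the sample when the score equations have no solution. Three questions are left open. First, at the exceptional values, which form a null set, we have determined the density and the bulk of the sample but not the outliers. Some directions then have zero cost, and a finer scale than $\sqrt n$ is needed. Second, we have not proved that the least-cost factorization is unique for almost every $t$. Third, the largest possible value of $r(t)$ lies between $p_d$ and $d(d+1)/2$, and we do not know it exactly for $d\ge3$.

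\section{Proofs}\label{sec_proofs}

Throughout, $C$ and $c$ are positive constants that do not depend on $n$ and may change from line to line. For a given parameter, $p$ denotes the density, $\E$ denotes expectation for one observation $x$, and
$$
q(x)=x'\Theta x-\theta'x.
$$

\subsection{Proofs for Section \ref{sec_defect}}\label{sub_defect}

\begin{lemma}\label{lem_q}
If $(\theta,\Theta)\in\cD$ then $q$ is bounded below on $\R^d_+$, and $(x'\Theta x)\,p(x)\le Cp(x/2)$ for all $x\ge0$.
\end{lemma}

\begin{proof}
On the cube $x+[0,(1+\|x\|)^{-1}]^d$ we have $q\le q(x)+C$. Integrating $e^{-q}$ over this cube, we obtain $-q(x)\le C+d\log(1+\|x\|)$. The function
$$
r\mapsto\max\{-q(x):x\ge0,\ \|x\|\le r\}
$$
is nondecreasing, and it is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function that tends to infinity grows at least as fast as a positive power of $r$ \cite[Section 2.6]{Bochnak}. Our function is $O(\log r)$, so it is bounded.

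Next, $q(x)=2q(x/2)+\frac12x'\Theta x$. Hence
$$
p(x)=p(x/2)\exp\big(-q(x/2)-\tfrac12x'\Theta x\big)\le Cp(x/2)\exp\big(-\tfrac12x'\Theta x\big),
$$
and the second assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_defect}]
Part (i) holds because $q$ is bounded below on every ray from the origin.

(iii) Put $\tau=(m,M-Z)=\E\,T(x)$. By Jensen's inequality, $(\theta,\Theta)$ maximizes $\ell(\cdot\,;\tau)$. For any $(\theta_1,\Theta_1)\in\cD$ we have $\tr(\Theta_1Z)\ge0$ by (i), so
$$
\ell(\theta_1,\Theta_1;t)\le\ell(\theta_1,\Theta_1;\tau)\le\ell(\theta,\Theta;\tau)=\ell(\theta,\Theta;t).
$$
Thus $(\theta,\Theta)$ is a maximizer, and hence $t\in\cM$.

(ii) Let $(\theta,\Theta)=(\widehat\theta,\widehat\Theta)$, and let $f(x)=x'Bx-b'x$ be bounded below on $\R^d_+$. For $s>0$ we have $(\theta+sb,\Theta+sB)\in\cD$, and maximality gives
$$
1-\E e^{-sf}\le-\log\E e^{-sf}\le s\big(\tr(BM)-b'm\big).
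$$
Dividing by $s$ and applying monotone convergence as $s\downarrow0$, we obtain
$$
\E f\le\tr(BM)-b'm.
$$
The choice $f=\|x\|^2$ shows that the second moments are finite. The choice $f=\ep\|x\|^2-b'x$, with $\ep\downarrow0$ and $b$ arbitrary, shows that $\E x=m$. Taking $b=0$ and $B$ copositive gives $\tr(BZ)\ge0$, so $Z$ is completely positive.

Finally, $K(\lambda\theta,\lambda^2\Theta)=K(\theta,\Theta)-d\log\lambda$ for $\lambda>0$. Since $\ell(\lambda\theta,\lambda^2\Theta;t)$ is maximal at $\lambda=1$, we have $\theta'm-2\tr(\Theta M)+d=0$. The pair $(\theta,\Theta)$ also maximizes $\ell(\cdot\,;\tau)$, so the same identity holds with $M-Z$ in place of $M$. Subtraction gives $\tr(\Theta Z)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_null}]
The function $\Lambda(t)=\ell(\widehat\theta,\widehat\Theta;t)$ is finite and convex on $\cM$. Since $K$ is convex and lower semicontinuous, the subgradients of $\Lambda$ correspond to the maximizers of $\ell$. The maximizer is unique, so $\Lambda$ is continuously differentiable, with gradient $\eta(t)=(\widehat\theta,-\widehat\Theta)$. The exceptional set is therefore relatively closed, by compactness of the unit sphere.

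By Alexandrov's theorem \cite[Theorem 13.51]{Rockafellar}, at almost every $t$ the map $\eta$ has a symmetric derivative $H$, and $\Lambda$ has a second-order expansion with Hessian $H$. Fix such a point, and put $e=(\one,0)\in\cV$ and $v=\int(\one'x)^2\,dP_t$. For $u\ge0$, the inequality $e^{-y}\le1-y+y^2/2$, $y\ge0$, gives
$$
K(\widehat\theta-u\one,\widehat\Theta)-K(\widehat\theta,\widehat\Theta)\le-u\one'm+\tfrac12u^2v.
$$
Evaluating the likelihood at $(\widehat\theta-u\one,\widehat\Theta)$, we obtain, for $h\in\cV$ and small real $s$,
$$
\Lambda(t+sh)\ge\Lambda(t)+s\langle\eta(t),h\rangle-us\langle e,h\rangle-\tfrac12u^2v.
$$
Choose the sign of $s$ so that $s\langle e,h\rangle\le0$, put $u=|s\langle e,h\rangle|/v$, and let $s\to0$. Then
\begin{equation}\label{eq_hessian}
\langle h,Hh\rangle\ge\langle e,h\rangle^2/v,\qquad h\in\cV.
\end{equation}

If $t$ is exceptional then, by Proposition \ref{prop_defect}(i), $\eta(t)$ belongs to the semialgebraic set
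$$
\mathcal{E}=\big\{(\theta,-\Theta):\ \max\{\theta'z:\ z\ge0,\ \|z\|=1,\ z'\Theta z=0\}=0\big\},
$$
where $\max\emptyset=-\infty$. A finite maximum of this kind increases strictly when a positive multiple of $\one$ is added to $\theta$. So $\mathcal{E}$ meets each line parallel to $e$ at most once, and it is the graph of a semialgebraic function on a subset of $e^\perp$. By $C^1$ cell decomposition \cite[Chapter 7]{Dries}, that subset is a finite union of $C^1$ submanifolds on each of which the function is $C^1$. Extending these functions locally, we cover $\mathcal{E}$ by the zero sets of countably many $C^1$ functions $G$, defined on open subsets of $\cV$, such that $\langle\nabla G,e\rangle$ never vanishes.

Suppose that the exceptional set has positive measure. Then some $G\circ\eta$ vanishes on a set of positive measure. Take a density point of that set at which \eqref{eq_hessian} holds. The derivative of $G\circ\eta$ vanishes there, so $H\nabla G(\eta(t))=0$. This contradicts \eqref{eq_hessian} with $h=\nabla G(\eta(t))$.
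\end{proof}

\subsection{Proof of Proposition \ref{prop_cost} and a stability lemma}\label{sub_cost}

From now on $t\in\cM$ is fixed. We write $(\theta,\Theta)$, $P$, $\kappa$, and $\cO$ for $(\widehat\theta,\widehat\Theta)$, $P_t$, $\kappa(t)$, and $\cO(t)$.

\begin{proof}[Proof of Proposition \ref{prop_cost}]
Suppose that finitely many nonzero terms of a factorization satisfy a nontrivial relation $\sum\lambda_iz_iz_i'=0$. On taking traces we see that the $\lambda_i$ have both signs. Replacing these $z_i$ by $(1+s\lambda_i)^{1/2}z_i$ preserves $\sum z_iz_i'$. This is permitted for $s$ in a compact interval with $0$ in its interior, and at each endpoint a term vanishes. The cost is concave in $s$, so at one endpoint it is no larger than at $s=0$.

Every finite family can therefore be reduced to $N$ terms without increasing its cost. For an infinite factorization we reduce each partial sum and pass to a subsequential limit, using $\sum\|z_i\|^2\le\tr Z$. The same bound shows that the infimum over $N$-term factorizations is attained.

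If $t$ is ordinary then every nonzero term has positive cost, so $\kappa>0$ unless $Z=0$. The concavity above is then strict. Hence the nonzero matrices $z_iz_i'$ in a least-cost factorization are linearly independent, and there are at most $N$ of them.
\end{proof}

For $A\ge1$ and nonzero $x\ge0$, define
$$
f_A(x)=\Big(-\theta'x+A\,\frac{x'\Theta x}{\|x\|}-\frac{\|x\|}{A}\Big)_+,
$$
and put $f_A(0)=0$. This function is continuous and positively homogeneous of degree one. As $A\to\infty$ it increases to $-\theta'x$ if $x'\Theta x=0$, and to $+\infty$ otherwise.

\begin{lemma}\label{lem_stable}
Let $\ep>0$. For all sufficiently large $A$, every finite list $z$ of nonnegative vectors with $\|\sum z_jz_j'-Z\|\le1/A$ has the following properties:

{\rm(a)} $\sum f_A(z_j)\ge\kappa-\ep$;

{\rm(b)} if $t$ is ordinary and $\Delta(z,\cO)\ge\ep$, then $\sum f_A(z_j)\ge\kappa+1/A$.
\end{lemma}

\begin{proof}
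Consider numbers $A_\nu\to\infty$ and lists $z^\nu$ such that $\sum_jz_j^\nu (z_j^{\nu})'\to Z$ and $\sum_jf_{A_\nu}(z_j^\nu)\to a\le\kappa$. It suffices to prove that $a=\kappa$ and that, if $t$ is ordinary, $\Delta(z^\nu,\cO)\to0$ along a subsequence.

Order each list by decreasing norm and append zeros, so that $\|z_j^\nu\|\le Cj^{-1/2}$. Along a subsequence, $z_j^\nu\to z_j$ for every $j$. We may also assume that the measures
$$
\rho_\nu=\sum_j\|z_j^\nu\|^2\,\delta_{z_j^\nu/\|z_j^\nu\|},
$$
in which zero terms are omitted, converge weakly to a measure $\rho$ on the nonnegative unit vectors. For each $r$, the part of $\rho_\nu$ with $j>r$ converges to $\rho-\sum_{j\le r}\|z_j\|^2\delta_{z_j/\|z_j\|}$. As $r\to\infty$ these nonnegative measures decrease to a measure $\rho_0$, and
$$
Z=\sum_jz_jz_j'+\int uu'\,d\rho_0(u).
$$
For fixed $A$ and $r$, homogeneity gives
$$
\int f_A\,d\rho_0\le\lim_\nu\sum_{j>r}\|z_j^\nu\|\,f_A(z_j^\nu)\le Car^{-1/2}.
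$$
Hence $\int f_A\,d\rho_0=0$ for every $A$, and $\rho_0$ is carried by the compact set on which $u'\Theta u=\theta'u=0$. By Carath\'eodory's theorem, $\int uu'\,d\rho_0$ has a finite factorization of cost zero.

Adjoining this factorization to $(z_j)$, we obtain a factorization of $Z$. In particular, $z_j'\Theta z_j=0$ for all $j$. Fatou's lemma gives $\sum_jf_A(z_j)\le a$ for every $A$, so $\sum_j(-\theta'z_j)\le a$. Thus $a=\kappa$.

If $t$ is ordinary then $\rho_0=0$, and $(z_j)$ is a least-cost factorization. By Proposition \ref{prop_cost}, $z_j=0$ for $j>N$. The bound $\|z_j^\nu\|\le Cj^{-1/2}$ makes the convergence uniform in $j$, so $\Delta(z^\nu,\cO)\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_density}}\label{sub_density}

Let $\Prob$ denote independent sampling from the fit $P$. Write $\overline T=(T_1,T_2)$, and let $g_n$ be the density \eqref{eq_gn} at the point $t$ and the fitted parameter. By \eqref{eq_gn}, the theorem is equivalent to
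\begin{equation}\label{eq_goal}
\log g_n=-\kappa\sqrt n+o(\sqrt n).
\end{equation}

We first replace the exact constraint by an approximate one, as Chatterjee \cite{Chatterjee} did for $d=1$. Let $t^\pm\in\cV$ correspond to the mean $m\pm n^{-2}\one$ and the covariance matrix $S$, and let $B^\pm$ be the ball of radius $n^{-3}$ about $t^\pm$.

\begin{lemma}\label{lem_compare}
For all large $n$, we have $g_n\ge\Prob(\overline T\in B^-)$. Further, let $E$ and $E^+$ be measurable sets of samples such that $E^+$ contains every sample obtained from a member of $E$ by moving each observation a distance at most $1/n$. If $g_n>0$ then
\begin{equation}\label{eq_compare}
g_n\,Q_{n,t}(E)\le n^{3k+1}\,\Prob\big(E^+\cap\{\|\overline T-t\|\le1/n\}\big).
\end{equation}
\end{lemma}

\begin{proof}
For $s$ near $t$, let $m_s$ and $S_s$ be the corresponding mean and covariance matrix. By \eqref{eq_fibre}, the map
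$$
\Phi_s(x)=m_s+S_s^{1/2}S^{-1/2}(x-m),
$$
applied to every observation, carries $\sigma_{n,t}$ to $\sigma_{n,s}$. Under these measures all observations have norm $O(\sqrt n)$. On such points, $\Phi_s$ for $s\in B^+$ and $\Phi_s^{-1}$ for $s\in B^-$ both have the form $x\mapsto x+n^{-2}\one+O(n^{-5/2})$. For large $n$ they preserve nonnegativity and move points by less than $1/n$. Hence
\begin{align*}
\sigma_{n,s}(X\ge0)&\le\sigma_{n,t}(X\ge0),&& s\in B^-,\\
\sigma_{n,t}(E\cap\{X\ge0\})&\le\sigma_{n,s}(E^+\cap\{X\ge0\}),&& s\in B^+.
\end{align*}
On $B^\pm$ we have $\|s-t\|=O(n^{-2})$, so $\exp(n\ell(\theta,\Theta;s))w_n(s)$ is $1+o(1)$ times its value at $t$. Multiply the two inequalities by this function and integrate over the balls. Their volume is a constant multiple of $n^{-3k}$, and both assertions follow.
\end{proof}

The next lemma steers the bulk of the sample to a prescribed target. It uses only the finiteness of the second moments of $P$. Put $R=n^{1/4}$, let $P_R$ be $P$ conditioned on $\{\|x\|\le R\}$, and let $\tau_R=\int T\,dP_R$. By dominated convergence,
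\begin{equation}\label{eq_tails}
P(\|x\|>R/2)=o(R^{-2}),\quad \E\big[\|x\|;\|x\|>R\big]=o(R^{-1}),\quad \E\big[\|x\|^4;\|x\|\le R\big]=o(R^2).
\end{equation}

\begin{lemma}\label{lem_bulk}
Let $n_1=n-2N$ and $\ep_n=o(n^{-1/4})$. Uniformly over $s\in\cV$ with $\|s-\tau_R\|\le\ep_n$,
$$
\Prob\Big(\Big\|n_1^{-1}\sum_{j\le n_1}T(x_j)-s\Big\|\le n^{-3}\Big)\ge e^{-o(\sqrt n)}.
$$
\end{lemma}

\begin{proof}
By \eqref{eq_tails}, all $n_1$ observations have norm at most $R$ with probability $e^{-o(\sqrt n)}$. It therefore suffices to prove the bound for a sample from $P_R$.

Fix a smooth function $\chi\ge0$, not identically zero, with compact support in the open orthant. For $a\in\cV$ put
$$
\psi_a(x)=\langle a,T(x)\rangle,\qquad \varphi_a(x)=x+\chi(x)\nabla\psi_a(x),\qquad F(a)=n_1^{-1}\sum_{j\le n_1}T(\varphi_a(x_j)).
$$
For small $a$, the map $\varphi_a$ is a diffeomorphism of $\R^d$ that is the identity off the support of $\chi$. For large $n$, the image of $P_R$ under $\varphi_a$ therefore has a density $1+\zeta_a$ with respect to $P_R$, where $|\zeta_a|\le C\|a\|$ and $\int\zeta_a\,dP_R=0$.

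The second derivatives of $F$ are bounded by a constant, whatever the sample. The derivative $DF(0)$ is an average of bounded independent terms. It converges in probability to the operator $G$ defined by
$$
\langle b,Ga\rangle=\int\chi\,(\nabla\psi_b)'\nabla\psi_a\,dP,
$$
which is positive definite. Also, by \eqref{eq_tails}, the mean square of $\|F(0)-\tau_R\|$ is $o(R^2/n)=o(n^{-1/2})$. We may enlarge $\ep_n$, keeping $n^{-1}\le\ep_n=o(n^{-1/4})$, and choose a constant $c_0>0$ so that with probability at least $1/2$,
$$
\|F(0)-\tau_R\|\le\ep_n\quad\text{and}\quad \|G^{-1}DF(a)-I\|_{\rm op}\le\tfrac12\ \text{ for all }\|a\|\le c_0.
$$
On this event, the contraction $a\mapsto a-G^{-1}(F(a)-s)$ has a fixed point $a_*$ with $\|a_*\|\le C\ep_n$. Thus $F(a_*)=s$, and $\|F(a)-s\|\le n^{-3}$ on a ball of radius $cn^{-3}$ about $a_*$.

Now average over $a$ in the ball $\|a\|\le2C\ep_n$. By Fubini's theorem, there is a nonrandom $a$ in this ball for which the event $\|F(a)-s\|\le n^{-3}$ has probability at least $c(n^{-3}/\ep_n)^k\ge n^{-3k}$. Let $\beta$ be the probability of the event $\|F(0)-s\|\le n^{-3}$. The Cauchy--Schwarz inequality, applied to the density $\prod_j(1+\zeta_a(x_j))$, gives
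$$
n^{-6k}\le\beta\,(1+C\|a\|^2)^{n_1}.
$$
Since $n\|a\|^2=o(\sqrt n)$, we obtain $\beta\ge e^{-o(\sqrt n)}$.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq_goal}]
Choose $(z_1,\ldots,z_N)\in\cO$. The matrix $W_R=\E[xx';\|x\|>R]$ is completely positive and tends to zero. Write it as $\sum_{i=N+1}^{2N}z_iz_i'$, where these additional nonnegative vectors depend on $n$ and tend to zero. By Lemma \ref{lem_q} and \eqref{eq_tails},
$$
0\le n\tr(\Theta W_R)=n\,\E\big[x'\Theta x;\|x\|>R\big]\le Cn\,P(\|x\|>R/2)=o(\sqrt n).
$$
Consequently,
$$
\sum_{i=1}^{2N}q(\sqrt n\,z_i)=\kappa\sqrt n+n\tr(\Theta W_R)-\sqrt n\sum_{i>N}\theta'z_i=\kappa\sqrt n+o(\sqrt n).
$$
On the cube $\sqrt n\,z_i+[0,1/n]^d$ the function $q$ varies by $o(1)$. Hence the event that $x_i$ lies in this cube for every $i\le2N$ has probability $\exp(-\kappa\sqrt n+o(\sqrt n))$. On that event,
\begin{align*}
s:=\frac1{n_1}\Big(nt^--\sum_{i\le2N}T(x_i)\Big)&=(m,\,M-Z-W_R)+O(n^{-1/2})\\
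&=\tau_R+o(n^{-1/4})
\end{align*}
uniformly, by Proposition \ref{prop_defect}(ii) and \eqref{eq_tails}. By Lemma \ref{lem_bulk}, the average of $T$ over the other $n_1$ observations is within $n^{-3}$ of $s$ with conditional probability at least $e^{-o(\sqrt n)}$. In that case $\overline T\in B^-$. Lemma \ref{lem_compare} now gives $g_n\ge\exp(-\kappa\sqrt n-o(\sqrt n))$.
\end{proof}

For the upper bound put $L=n^{1/10}$, and let $y=(y_j)$ be the list of the vectors $x_j/\sqrt n$ for which $\|x_j\|>L$.

\begin{lemma}\label{lem_upper}
For fixed $A\ge1$ and $a\in\R$, and for all large $n$,
\begin{gather*}
\Prob\Big(\|\overline T-t\|\le1/n,\ \Big\|\sum y_jy_j'-Z\Big\|>1/A\Big)\le e^{-cn^{3/5}},\\
\Prob\Big(\sum f_A(y_j)\ge a\Big)\le2e^{-a\sqrt n}.
\end{gather*}
\end{lemma}

\begin{proof}
The matrix $T_2-\sum y_jy_j'$ is the average of the independent matrices $x_jx_j'\,1(\|x_j\|\le L)$. Their entries lie in $[0,L^2]$, and their mean tends to $M-Z$. Since $n/L^4=n^{3/5}$, the first bound follows from Hoeffding's inequality.

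If $\|x\|>L\ge A$ and $f_A(x)>0$, then $f_A(x)\le q(x)-\|x\|/A$. Therefore
$$
\E\exp\big(f_A(x)1(\|x\|>L)\big)\le1+C\int_{\|x\|>L}e^{-\|x\|/A}\,dx=1+o(1/n).
$$
The second bound follows from Markov's inequality and the homogeneity of $f_A$.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq_goal}]
Given $\ep>0$, choose $A$ as in Lemma \ref{lem_stable}. By part (a) of that lemma, and by Lemma \ref{lem_upper} with $a=\kappa-\ep$,
$$
\Prob(\|\overline T-t\|\le1/n)\le3e^{-(\kappa-\ep)\sqrt n}
$$
for large $n$. Apply \eqref{eq_compare} with $E$ the set of all samples, and let $\ep\downarrow0$. This completes the proof of Theorem \ref{thm_density}.
\end{proof}

\subsection{Proof of Theorem \ref{thm_outliers}}\label{sub_outliers}

(i) Let $f$ be bounded and Lipschitz on $\R^d$. Let $E$ and $E^+$ be the events that $|n^{-1}\sum_jf(x_j)-\int f\,dP|$ exceeds $2\ep$ and $\ep$, respectively. Hoeffding's inequality gives $\Prob(E^+)\le2e^{-cn}$, so $Q_{n,t}(E)\to0$ by \eqref{eq_compare} and \eqref{eq_goal}. This proves the convergence of the empirical distribution.

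The distribution $Q_{n,t}$ is exchangeable. Hence, for bounded Lipschitz functions $f_1,\ldots,f_r$, the expectations of $\prod_if_i(x_i)$ and $\prod_i\big(n^{-1}\sum_jf_i(x_j)\big)$ differ by $O(1/n)$. The second assertion follows.

(ii) Let $E=\{\Delta(n^{-1/2}X,\cO)>2\ep\}$. Moving each observation by at most $1/n$, and then deleting those of norm at most $L$, changes the rescaled list by $o(1)$ in the distance $\Delta$. For large $n$ we may thus take $E^+=\{\Delta(y,\cO)\ge\ep\}$. Choose $A$ as in Lemma \ref{lem_stable}. By part (b) of that lemma, and by Lemma \ref{lem_upper} with $a=\kappa+1/A$,
$$
\Prob\big(E^+\cap\{\|\overline T-t\|\le1/n\}\big)\le3e^{-(\kappa+1/A)\sqrt n}.
$$
By \eqref{eq_compare} and \eqref{eq_goal}, $Q_{n,t}(E)\le e^{-\sqrt n/(2A)}$ for all large $n$.

(iii) Suppose that $\Delta(n^{-1/2}X,z)<\ep<1$ for some $z\in\cO$. The observations matched with $z_1,\ldots,z_N$ contribute $Z+O(\ep)$ to $T_2$. They differ from the $N$ largest observations only by at most $2N$ observations of norm at most $\ep\sqrt n$. By (ii), the second-moment matrix of the remaining observations therefore converges in probability to $M-Z=\int xx'\,dP$. Together with (i), this gives convergence in the quadratic Wasserstein distance. \qed

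\subsection{Proofs for Section \ref{sec_number}}\label{sub_number}

\begin{proof}[Proof of Theorem \ref{thm_number}]
(i) If $\Delta(n^{-1/2}X,\cO)<\ep$ then $J_n(\ep)\le N$. If $r(t)\ge1$, then the $r(t)$th largest norm is a positive continuous function on the compact set $\cO$, so it exceeds some $2\ep_0>0$. For $\ep\le\ep_0$, the same event then gives $J_n(\ep)\ge r(t)$. Its probability tends to one by Theorem \ref{thm_outliers}(ii).

(ii) The parameter $(\theta,\Theta)=(-D^{-1}\one,0)$ gives independent exponential components with mean $m$ and covariance matrix $D^2$. By Proposition \ref{prop_defect}(iii) it is the fit, with defect $Z=S-D^2=DYD$. The vector $z=Dy$ has cost $\one'y$, which is positive for nonzero $y\ge0$. All the assertions follow.

(iii) The matrices of cp-rank less than $p_d$ form a closed set, since the terms of a factorization are bounded in terms of the trace. This set is a proper subset of the completely positive cone, and the cone is the closure of its interior. Hence $\cpr Y=p_d$ on a nonempty open set of symmetric matrices $Y$. As $Y$ ranges over this set and $m$ over the open orthant, the points $t$ in (ii) fill an open set, on which $r(t)\ge\cpr(DYD)=p_d$.
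\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_examples}]
(i) Two nonzero terms $y,w$ of a least-cost factorization cannot have the same support. Otherwise we could replace them by $y\cos s+w\sin s$ and $w\cos s-y\sin s$, which are nonnegative for small $|s|$, and the cost would have a negative second derivative at $s=0$.

A least-cost factorization therefore has the form
$$
(a\cos\alpha,\ b\cos\beta)',\qquad(a\sin\alpha,\ 0)',\qquad(0,\ b\sin\beta)',
$$
where $\alpha,\beta\in[0,\pi/2)$ and $\cos\alpha\cos\beta=\rho$. Its cost is $a+b+ah(\alpha)+bh(\beta)$, where $h=\cos+\sin-1$ is positive on $(0,\pi/2)$. Put $\gamma=\arccos\rho$, $u=\sin\alpha$, and $v=\sin\beta$. Then
\begin{align*}
h(\alpha)+h(\beta)-h(\gamma)&=u+v-(1-\cos\alpha)(1-\cos\beta)-\sin\gamma\\
&\ge u+v-uv-(u^2+v^2-u^2v^2)^{1/2}.
\end{align*}
This is positive if $uv>0$, because
$$
(u+v-uv)^2-(u^2+v^2-u^2v^2)=2uv(1-u)(1-v).
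$$
As $a>b$, it follows that $ah(\alpha)+bh(\beta)\ge bh(\gamma)$, with equality only for $\alpha=0$ and $\beta=\gamma$.

(ii) The zero entries of $Y$ show that each term of a factorization has at most one nonzero entry in each block. Each term is also orthogonal to the null vector $(\one',-\one')'$ of $Y$. So it is a multiple of some $e_i+e_j$ with $i\le r<j$. For each such pair, the squares of the multipliers sum to $Y_{ij}=1$, and the sum of the multipliers is least precisely when only one of them is nonzero.

(iii) The matrix $Y$ is nonsingular and $Y^{1/2}$ has nonnegative entries, so $\cpr Y=3$. The factorization $\lambda\one,e_1,e_2,e_3$ has cost $3\lambda+3$. Suppose that, along a sequence $\lambda\to\infty$, there is a factorization $y_1,y_2,y_3$ of no greater cost. Write $y_i=\frac13a_i\one+u_i$, where $u_i\perp\one$ and $a_1\ge a_2\ge a_3\ge0$, and let $\Pi$ be the orthogonal projection onto $\one^\perp$. Then
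$$
\sum a_i\le3\lambda+3,\qquad\sum a_i^2=9\lambda^2+3,\qquad\sum a_iu_i=0,\qquad\sum u_iu_i'=\Pi.
$$
We have $a_1\ge\sum a_i^2/\sum a_i\ge3\lambda-3$, so $a_2+a_3\le6$. The second relation now gives $a_1=3\lambda+o(1)$, whence $a_2+a_3\le3+o(1)$. The third gives $u_1\to0$. By the fourth, $(u_2,u_3)$ converges along a subsequence to an orthonormal basis $(v_2,v_3)$ of $\one^\perp$.

Nonnegativity of $y_i$ means that $a_i\ge3\max_j(-e_j'u_i)$. The three vectors $-\Pi e_j$ have length $\sqrt{2/3}$ and are separated by angles $2\pi/3$. Let $\delta_i\in[0,\pi/3]$ be the angle from $v_i$ to the nearest of them. In the limit we obtain
$$
\sqrt6\,(\cos\delta_2+\cos\delta_3)\le3.
$$
On the circle of angles modulo $2\pi/3$, the directions of $v_2$ and $v_3$ are at distance $\pi/6$ from each other and at distances $\delta_2,\delta_3$ from a common point. Hence $\delta_2+\delta_3+\pi/6\le2\pi/3$. On the polygon defined by these constraints, the concave function $\cos\delta_2+\cos\delta_3$ is least at a vertex, and its minimum is $\cos(\pi/3)+\cos(\pi/6)$. Since $\sqrt6\,(1+\sqrt3)/2>3$, we have a contradiction.
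\end{proof}

\subsection{Proof of Theorem \ref{thm_partial}}\label{sub_partial}

The distribution of $U$ in \eqref{eq_fibre} is invariant under right multiplication by orthogonal matrices. We may therefore replace $S^{1/2}$ by a block upper triangular matrix $B$ with $B'B=S$. With $U=(U_1,U_2)$ and $S_{22\cdot1}=S_{22}-S_{21}S_{11}^{-1}S_{12}$, this gives
\begin{align*}
X_1&=\one m_1'+\sqrt n\,U_1S_{11}^{1/2},\\
X_2&=\one m_2'+(X_1-\one m_1')S_{11}^{-1}S_{12}+\sqrt n\,U_2S_{22\cdot1}^{1/2}.
\end{align*}
The condition $X_1\ge0$ involves only $U_1$, which is a uniform $r$-frame in $\one^\perp$. So $X_1$ has the conditional distribution $Q_{n,t_1}$.

Given $U_1$, each column of $U_2$ is uniform on the unit sphere of a subspace of dimension $n-r-1$. By the standard bound for spherical caps, each entry of $U_2$ exceeds $\ep$ in absolute value with probability at most $2\exp(-(n-r-1)\ep^2/2)$. Outside an event of probability $e^{-cn}$, every row of $n^{-1/2}(X_2-X_1S_{11}^{-1}S_{12})$ thus has norm at most $C\ep$. The result now follows from Theorem \ref{thm_outliers}(ii), applied to $X_1$. \qed

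\end{document}
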